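# On the Size of Convex Reformulations of a Linear Multilevel Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible region of a linear multilevel programming problem is usually nonconvex, but the first planner can optimize over its convex hull instead. We show that this hull can be hard to describe even when the planners form a chain. We construct a problem with $n=2d+3$ planners, each of whom controls one variable, has two constraints with bounded integer coefficients, and reacts only to the preceding planner. Every exact linear description of the hull has $2^{\Omega(n)}$ inequalities, even with auxiliary variables, and the order of the exponent is best possible. More generally, an exact description by arbitrary convex constraints needs at least $(4/3)^{\lfloor d/\ell\rfloor}/\ell$ of them, if no constraint has a chain of more than $\ell$ nonempty faces. For a homogeneous version of the problem, Benson's linear programming test for unboundedness cannot be replaced by a subexponential test of the same form. Finally, the hull in our example has an exact semidefinite description of polynomial size, so the lower bound does not extend to large semidefinite constraints.

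**Key Words.** Linear multilevel programming, convex hulls, extended formulations, unboundedness, semidefinite programming.

## 1. Introduction

In many organizations, decisions are passed down a chain of command. Each planner observes what has already been decided and then solves a problem of his own. Benson (Ref. 1) studied a linear model of this process, in which each lower planner maximizes a linear function of his own variables. He showed that the feasible set $F$ is a union of faces of the constraint polyhedron. He also characterized the unbounded case through a family of linear programs whose number can be exponential in the number of planners. He suggested that no exact condition would be as simple as his one-sided conditions, which need only a few linear programs.

These results raise the question of whether the enumeration is avoidable. A short description of the convex hull of $F$, possibly with auxiliary variables, would give a single small convex program for every objective function of the first planner.

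For general problems, the answer is known to be negative. Lower planners can be used to encode binary variables (Ref. 2), so lower bounds for combinatorial polytopes carry over. Following Yannakakis (Ref. 3), such bounds were proved by Fiorini et al. (Ref. 4), Rothvoss (Ref. 5), and Göös, Jain, and Watson (Ref. 6). Pelleriti and Pokutta (Ref. 7) recently obtained bounds exponential in the dimension for linear and semidefinite descriptions of certain stable set and knapsack polytopes. On the computational side, deciding unboundedness is NP-complete for two levels (Ref. 8). The bilevel problem is also NP-hard when the first planner has only one variable (Ref. 9).

These arguments encode a hard combinatorial problem in the data. For a chain of very small planners, the known results point the other way. If each planner chooses from a small finite set and sees only his predecessor, dynamic programming gives a linear description of polynomial size (Ref. 10). Continuous problems of bounded treewidth have small approximate linear descriptions (Ref. 11). It appears that no superpolynomial lower bound has been given for exact descriptions of a chain of one-variable planners.

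In this paper, we prove an exponential bound for such a chain. It is formed by repeating two fixed linear programs, each with one variable and two constraints. The bound holds for every exact description whose constraints have chains of faces of bounded length. These include linear, second-order cone, and exponential cone constraints, and arbitrary convex constraints on a bounded number of variables. In particular, although each planner's constraints involve at most two variables, an exact convex description with polynomially many constraints must have one that involves $\Omega(n/\log n)$ variables.

We also show that the example has an exact semidefinite description of size $O(n^5)$. This marks the limit of the lower bound. It also shows that the bound cannot be obtained by embedding the polytopes of Ref. 7.

Section 2 presents the example and the definitions. The lower bound is proved in Section 3 and is applied to the unbounded case in Section 4. The semidefinite description is given in Section 5.

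## 2. Basic Definitions and Preliminaries

Let $d\ge1$ and $n=2d+3$. Planner $i$ controls the $i$th entry of
$$\xi=(x_1,y_1,x_2,y_2,\ldots,x_{d+1},y_{d+1},x_{d+2})\in R^n.$$
The first planner chooses $x_1$, with $-2\le x_1\le2$, so as to maximize $\langle a,\xi\rangle$. For $j=1,\ldots,d+1$, planner $2j$, given $x_j$, solves
$$\max y_j,\qquad\text{s.t.}\quad y_j\le3x_j,\quad y_j\le x_j+1,$$
and planner $2j+1$, given $y_j$, solves
$$\max x_{j+1},\qquad\text{s.t.}\quad 3x_{j+1}\le3000+1000y_j,\quad x_{j+1}\le2000-1000y_j.$$
We call this problem (CH). It is an instance of problem (LMPP) of Ref. 1 in which every lower planner always has exactly one optimal response. Let $F$ be the set of vectors $\xi$ obtained as $x_1$ ranges over $[-2,2]$, and let $C=\operatorname{conv}F$. Repeated folding of an interval is a familiar device, found in the Klee–Minty cube (Ref. 12) and, for bilevel programs, in Ref. 9.

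A *formulation* of a convex set $P$ is a representation
$$P=\pi(A\cap Q_1\cap\cdots\cap Q_m),$$
where $A$ is an affine subspace of some $R^N$, the sets $Q_i\subseteq R^N$ are convex, and $\pi$ is affine. The sets $Q_i$ are its *constraints*. Variables and linear equations are not counted.

The *height* of a convex set is the largest number of members in a strictly increasing chain of nonempty faces, the set itself being allowed. A half-space has height 2, and a second-order cone has height at most 3. The cone of positive semidefinite matrices of order $k$ has height $k+1$. Any convex subset of $R^s$ has height at most $s+1$, since dimensions increase along a chain (Ref. 13, Corollary 18.1.3). Taking an inverse image under an affine map does not increase height, because each face of the inverse image is the inverse image of the smallest face containing its image. Thus, a convex constraint that depends on only $s$ affine functions of the variables has height at most $s+1$.

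Throughout, $\varepsilon=1/1000$. For $z\in\{-1,1\}^d$ and $|\tau|\le2$, define
$$x_{d+1}(z,\tau)=\tau,\qquad x_j(z,\tau)=z_j\,[1-\varepsilon x_{j+1}(z,\tau)],\quad j=d,\ldots,1.\tag{1}$$
By induction, $|x_j(z,\tau)|\le2$. For $j\le d$, the number $x_j(z,\tau)$ has sign $z_j$ and depends only on $z_j,\ldots,z_d$ and $\tau$. Let
$$P(d,\tau)=\operatorname{conv}\{(z,x_1(z,\tau),\ldots,x_d(z,\tau))\mid z\in\{-1,1\}^d\},$$
and let $P(0,\tau)$ be a point. The following lemma reduces the study of $C$ to these polytopes.

**Lemma 2.1.** For $0\le k\le d$ and $\tau\in\{1/4,1/2\}$, let $F_{k,\tau}=\{\xi\in F\mid x_{k+1}=\tau\}$.

(a) $F_{k,\tau}$ has $2^k$ points, and its convex hull is affinely isomorphic to $P(k,\tau)$.

(b) $C$ is the convex hull of the sets $F_{k,\tau}$ and the two points of $F$ with $x_1=\pm2$.

(c) $C\cap\{x_{d+2}=1250\}=\operatorname{conv}F_{d,1/4}$.

**Proof.** On $F$, we have $y_j=\min\{3x_j,x_j+1\}$ and $x_{j+1}=\psi(x_j)$, where
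$$\psi(x)=\begin{cases}1000(1+x),&x\le1/4,\\ 1000(2-3x),&1/4\le x\le1/2,\\ 1000(1-x),&x\ge1/2.\end{cases}$$
For $|t|\le2$, the solutions of $\psi(x)=t$ are $x=\pm(1-\varepsilon t)$. Hence, the points of $F_{k,\tau}$ are given by (1), with $k$ in place of $d$. At these points,
$$y_j=2x_j+\varepsilon x_{j+1}+(z_j-1)/2,\qquad j\le k,$$
and the entries from $x_{k+1}$ on are constant. This proves (a).

The map $x_1\mapsto\xi$ is continuous. It is locally affine wherever none of $x_1,\ldots,x_{d+1}$ equals $1/4$ or $1/2$. So $F$ is a polygonal path whose corners lie in the sets $F_{k,\tau}$, which proves (b). Part (c) holds because $\psi$ attains its maximum, 1250, only at $1/4$. □

## 3. Geometric Properties

In this section, we bound from below the number of constraints in a formulation of $C$. Fix $\tau=1/4$, and write $\Omega=\{-1,1\}^d$, $x_j(z)=x_j(z,\tau)$, and $P=P(d,\tau)$. We will construct $4^d$ valid inequalities for $P$ and show that a constraint of small height accounts for few of them.

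Fix $w\in\Omega$. The function $x_1(w,\cdot)$ is affine and nonconstant. We may therefore choose $\tau'\in\{\tau-1,\tau+1\}$ with $x_1(w,\tau')<x_1(w)$. Let
$$\delta_j(z)=\varepsilon^j[x_j(z)-x_j(w,\tau')],\qquad j=1,\ldots,d+1.$$
For $\sigma\in\Omega$, define
$$S_{w,\sigma}(z)=|\delta_1(z)|+\delta_1(z)+\sum_{j:\,z_j\ne w_j}\bigl[\,|\delta_{j+1}(z)|-\sigma_j\delta_{j+1}(z)\bigr],\tag{2}$$
and let $Z(w,\sigma)=\{z\in\Omega\mid S_{w,\sigma}(z)=0\}$. Notice that the functions $\delta_j$ depend on $w$ but not on $\sigma$.

**Lemma 3.1.** The function $x_1$ is one-to-one on $\Omega$. Moreover, for all $w,\sigma\in\Omega$:

(a) $S_{w,\sigma}(z)$ is an affine function of $(z,x_1(z),\ldots,x_d(z))$, and this affine function is nonnegative on $P$.

(b) $S_{w,\sigma}(w)>0$.

(c) If $x_1(z)<x_1(w)$, and if $\sigma_j\delta_{j+1}(z)\ge0$ whenever $z_j\ne w_j$, then $z\in Z(w,\sigma)$.

**Proof.** If $z_j=w_j$, then (1) gives $\delta_j=-w_j\delta_{j+1}$, so $|\delta_j|=|\delta_{j+1}|$. If $z_j\ne w_j$, then $x_j(z)$ and $x_j(w,\tau')$ have opposite signs, so $|\delta_j|=z_j\delta_j$. Telescoping gives
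$$|\delta_1|-|\delta_{d+1}|=\sum_{j:\,z_j\ne w_j}(z_j\delta_j-|\delta_{j+1}|).$$
Therefore,
$$S_{w,\sigma}=|\delta_{d+1}|+\delta_1+\sum_{j=1}^d\frac{1-w_jz_j}{2}\,(z_j\delta_j-\sigma_j\delta_{j+1}).$$
Here, $\delta_{d+1}$ is constant. The span of $1,z_j,x_j,x_{j+1}$ is closed under multiplication by $z_j$, since $z_jx_j=1-\varepsilon x_{j+1}$ and $\varepsilon z_jx_{j+1}=z_j-x_j$. Hence, $S_{w,\sigma}$ is affine as claimed. It is nonnegative by (2), which proves (a). Part (b) holds since $S_{w,\sigma}(w)=2\delta_1(w)>0$.

Now let $z\ne w$, and let $k$ be the first index at which they differ. For $t\in\{\tau,\tau'\}$,
$$x_1(z)-x_1(w,t)=[x_k(z)-x_k(w,t)]\prod_{j<k}(-\varepsilon w_j).$$
For both values of $t$, the bracket is nonzero and has sign $z_k$. Thus, $x_1$ is one-to-one, and $x_1(z)<x_1(w)$ implies that $\delta_1(z)<0$. Part (c) now follows from (2). □

We need two counting lemmas. A set $\Sigma\subseteq\Omega$ *shatters* $T\subseteq\{1,\ldots,d\}$ if every element of $\{-1,1\}^T$ is the restriction of an element of $\Sigma$. The first lemma is Pajor's form of the Sauer–Shelah lemma (Ref. 14).

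**Lemma 3.2.** Every $\Sigma\subseteq\Omega$ shatters at least $|\Sigma|$ sets.

Let $1\le\ell\le d$. Let $I_1,\ldots,I_\ell$ be disjoint intervals in $\{1,\ldots,d\}$, listed from left to right, each with $\lfloor d/\ell\rfloor$ elements. Call $w^0,\ldots,w^\ell\in\Omega$ a *staircase* if, for each $k=1,\ldots,\ell$, the vectors $w^{k-1}$ and $w^k$ agree outside $I_k$ and $x_1(w^{k-1})<x_1(w^k)$. A *subcube with free set* $T$ is a subset of $\Omega$ obtained by fixing all coordinates outside $T$.

**Lemma 3.3.** Let $R$ be a subset of a subcube with free set $T$. If $R$ contains no staircase, then
$$|R|\le\sum_{k=1}^{\ell}2^{|T\setminus I_k|}.$$

**Proof.** Let $R_0=R$. For $k=1,\ldots,\ell$, divide $R_{k-1}$ into classes of vectors that agree outside $I_k$. Form $R_k$ by deleting from each class its minimizer of $x_1$. This deletes at most $2^{|T\setminus I_k|}$ vectors. Suppose that some $w^\ell\in R_\ell$ remains. For $k=\ell,\ldots,1$, let $w^{k-1}\in R_{k-1}$ be the vector deleted at step $k$ from the class of $w^k$. These vectors form a staircase. Hence, $R_\ell$ is empty. □

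We can now prove the main result.

**Theorem 3.1.** If $C$ has a formulation with $m$ constraints, each of height at most $\ell$, then
$$m\ge\frac1\ell\left(\frac43\right)^{\lfloor d/\ell\rfloor}.$$

**Proof.** Since $C$ is not an affine set, $m\ge1$. We may thus assume that $\ell\le d$. By Lemma 2.1, adding one equation and changing $\pi$ gives a formulation $P=\pi(Q)$, where $Q=A\cap Q_1\cap\cdots\cap Q_m$ has the same constraints. For each $z\in\Omega$, choose $q(z)\in Q$ with image $(z,x_1(z),\ldots,x_d(z))$.

For $Y\subseteq\Omega$, let $\Phi_i(Y)$ be the smallest face of $Q_i$ containing $q(Y)$, with $\Phi_i(\varnothing)=\varnothing$. Let
$$G_i=\{(w,\sigma)\in\Omega^2\mid q(w)\notin\Phi_i(Z(w,\sigma))\}.$$

We first show that every pair $(w,\sigma)$ lies in some $G_i$. This is clear if $Z=Z(w,\sigma)$ is empty. Otherwise, let $\bar q$ be the average of $q(z)$ over $z\in Z$. A face of $Q_i$ contains $\bar q$ if and only if it contains $q(Z)$. Hence, $\bar q$ lies in the relative interior of $\Phi_i(Z)$ (Ref. 13, Theorem 18.2). Suppose that $q(w)\in\Phi_i(Z)$ for every $i$. Then $\bar q+t(\bar q-q(w))\in Q$ for some $t>0$. At the image of this point, the affine function of Lemma 3.1(a) equals $-tS_{w,\sigma}(w)<0$, which is impossible. Thus, the sets $G_i$ cover $\Omega^2$.

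We next bound $|G_i|$ for a fixed $i$. Let $\Sigma_w=\{\sigma\mid(w,\sigma)\in G_i\}$. For a subcube $B$ with free set $T$, let
$$R_B=\{w\in B\mid\Sigma_w\text{ shatters }T\}.$$
Each pair $(w,T)$ determines one subcube, so Lemma 3.2 gives $|G_i|\le\sum_B|R_B|$.

Suppose that $R_B$ contains a staircase $w^0,\ldots,w^\ell$. Fix $k\ge1$, and form the functions $\delta_j$ with $w=w^k$. Since $\Sigma_w$ shatters $T$, some $\sigma\in\Sigma_w$ satisfies
$$\sigma_j\delta_{j+1}(w^0)\ge0,\qquad\text{for all }j\in T.$$
Let $h<k$, and let $j$ be an index at which $w^h$ and $w^k$ differ. Then $j\in T$ and $j\in I_{h+1}\cup\cdots\cup I_k$. The vectors $w^h$ and $w^0$ agree outside $I_1\cup\cdots\cup I_h$, and hence in all coordinates after $j$. Therefore, $\delta_{j+1}(w^h)=\delta_{j+1}(w^0)$. By Lemma 3.1(c), $w^h\in Z(w^k,\sigma)$ for every $h<k$. Since $(w^k,\sigma)\in G_i$, it follows that
$$q(w^k)\notin\Phi_i(\{w^0,\ldots,w^{k-1}\}).$$
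The faces $\Phi_i(\{w^0,\ldots,w^k\})$, $k=0,\ldots,\ell$, thus form a strictly increasing chain of $\ell+1$ nonempty faces. This contradicts the assumption on the height.

So Lemma 3.3 applies to every $R_B$. In the sum of $2^{|T\setminus I_k|}$ over all subcubes, each coordinate is either free or fixed in one of two ways. A coordinate in $I_k$ contributes a factor $1+2$, and any other coordinate contributes $2+2$. Hence,
$$|G_i|\le\sum_{k=1}^\ell3^{|I_k|}4^{d-|I_k|}=\ell\,(3/4)^{\lfloor d/\ell\rfloor}\,4^d.$$
Since the $m$ sets $G_i$ cover $4^d$ pairs, the proof is complete. □

For linear constraints, the first step of this proof is the covering argument of Ref. 3. Chains of faces were used as an obstruction to conic formulations by Saunderson (Ref. 15), who built on work of Fawzi and of Averkov. Fawzi and Parrilo (Ref. 16) proved exponential bounds for the correlation polytope with semidefinite constraints of fixed order. The new ingredients here are the inequalities (2) and the way in which they are counted.

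**Corollary 3.1.**

(a) The least number of inequalities in a linear formulation of $C$ lies between $\frac12(4/3)^{\lfloor d/2\rfloor}$ and $2^{d+2}$. It is thus $2^{\Theta(n)}$.

(b) Any formulation of $C$ by linear, second-order cone, and exponential cone constraints, together with semidefinite constraints of bounded order, has $2^{\Omega(n)}$ constraints.

(c) Any formulation of $C$ with $n^{O(1)}$ constraints has a constraint of height $\Omega(n/\log n)$. That constraint involves $\Omega(n/\log n)$ variables.

**Proof.** By Lemma 2.1, $C$ is the convex hull of at most $2^{d+2}$ points, which gives the upper bound in (a). The other claims follow from Theorem 3.1 and the heights listed in Section 2. □

Part (c) is best possible up to the logarithm, since $C$ is itself a convex constraint on $n$ variables. It implies that no method that convexifies a bounded number of consecutive planners at a time, using a bounded number of variables for each group, can be exact for all $n$.

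The result also applies to the bilevel case.

**Corollary 3.2.** The set $F$ is the feasible set of a linear bilevel problem in which the first planner controls only $x_1\in[-2,2]$, and each constraint involves at most two consecutive entries of $\xi$. Hence, Theorem 3.1 holds for this problem.

**Proof.** Let a single second planner maximize $\sum_{i\ge2}3000^{-i}\xi_i$ subject to all of the lower constraints of problem (CH). These have the form $\xi_i\le f_i(\xi_{i-1})$, where each $f_i$ is Lipschitz with constant 1000. Suppose that the slack $s=f_i(\xi_{i-1})-\xi_i$ is positive. Reduce it to zero, keeping the other slacks fixed. Then $\xi_i$ increases by $s$, and $\xi_{i+h}$ changes by at most $1000^hs$. The objective increases by at least $3000^{-i}s(1-\sum_{h\ge1}3^{-h})>0$. Removing the slacks one at a time shows that the point with no slack is the unique optimal response. □

## 4. Unbounded Case

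Let (CH$'$) be the following homogeneous version of problem (CH). The first planner controls an additional variable $x_0$, and every constant term in every constraint is multiplied by $x_0$. His constraints $-2x_0\le x_1\le2x_0$ force $x_0\ge0$. The feasible set is $\{x_0(1,\xi)\mid x_0\ge0,\ \xi\in F\}$, and his objective function is given by a vector $a\in R^{n+1}$.

A *linear test for unboundedness* consists of nonempty polyhedra $Y_1,\ldots,Y_s$ and linear maps $M_1,\ldots,M_s$ into $R^{n+1}$, all independent of $a$, with the following property. For every $a$, problem (CH$'$) is unbounded if and only if at least one of the linear programs
$$\max\langle a,M_iv\rangle,\qquad\text{s.t.}\quad v\in Y_i,$$
is unbounded. The *size* of the test is the total number of inequalities defining the sets $Y_i$.

Theorem 4.3 and Remark 4.1 of Ref. 1 give such a test, once infeasible programs are discarded. It uses one linear program for each choice of a dual extreme point for every lower planner, so its size is at most $2n\cdot2^{n-1}$. The next result shows that only the constant in the exponent can be improved.

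**Theorem 4.1.** Every linear test for unboundedness of problem (CH$'$) has size at least $\frac12(4/3)^{\lfloor d/2\rfloor}$.

**Proof.** Let $K=\{x_0(1,\xi)\mid x_0\ge0,\ \xi\in C\}$, and let $K'=\sum_iM_i(0^+Y_i)$, where $0^+Y_i$ is the recession cone of $Y_i$. Problem (CH$'$) is unbounded exactly when $\langle a,\cdot\rangle$ is positive somewhere on $K$. One of the linear programs is unbounded exactly when it is positive somewhere on $K'$. So the polyhedral cones $K$ and $K'$ have the same polar, and they are equal. Each $0^+Y_i$ is defined by as many inequalities as $Y_i$. Adding the equation $x_0=1$ therefore gives a linear formulation of $C$ whose number of inequalities is the size of the test. Corollary 3.1(a) completes the proof. □

For tests of this form, Theorem 4.1 confirms the expectation stated before Theorem 4.3 of Ref. 1. Unlike a conclusion drawn from the NP-completeness result of Ref. 8, it needs no assumption from complexity theory.

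## 5. Relationship to a Semidefinite Programming Problem

In this section, we show that Theorem 3.1 cannot be extended to an exponential bound for all semidefinite formulations. Fix $\tau$ with $|\tau|\le1$, and regard $z_j$ and $x_j=x_j(z,\tau)$ as functions on $\Omega$. The words *affine* and *degree* now refer to the variables $z$ alone.

Let $U$ be the span of 1 and the products $z_kz_{k+1}\cdots z_l$, $1\le k\le l\le d$. By (1), each $x_j$ lies in $U$. Let $V$ be the span of the products of an element of $U$ with a polynomial of degree at most two. Then
$$\dim V\le[1+d(d+1)/2]^2.$$
Let $\mathcal M$ be the cone of linear functionals $L$, defined on the span of $\{ff'\mid f,f'\in V\}$, such that $L(f^2)\ge0$ for all $f\in V$. This is one semidefinite constraint of order $\dim V$, of the kind used in moment relaxations (Ref. 17).

**Theorem 5.1.**

(a) $P(d,\tau)=\{(L(z_1),\ldots,L(z_d),L(x_1),\ldots,L(x_d))\mid L\in\mathcal M,\ L(1)=1\}$.

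(b) $C$ has a formulation with $2d+4$ semidefinite constraints, each of order at most $[1+d(d+1)/2]^2$.

The proof uses two lemmas. The first writes the excess of an objective function over its minimum as a sum of $d$ terms of low degree, which may be negative. The second will show that the earlier terms compensate for the negative parts of the later ones.

Fix $g=\sum_{j=1}^d(a_jx_j+c_jz_j)$, and put $a_{d+1}=0$. For $j=1,\ldots,d+1$, let
$$g_j=\sum_{k=j}^d(c_kz_k+a_{k+1}x_{k+1}),\qquad W_j(s)=\min_{z\in\Omega}(sx_j+g_j).$$
Then $\min g=W_1(a_1)$ and $W_{d+1}(s)=s\tau$. For $j\le d$, the minimum restricted to $z_j=\pm1$ equals
$$W_j^\pm(s)=\pm(s+c_j)+W_{j+1}(a_{j+1}\mp\varepsilon s).$$
Each $W_j^\pm$ is the minimum of finitely many affine functions of $s$, whose slopes $x_j$ have sign $\pm$. So there is a number $\theta_j$ such that $W_j=W_j^+$ for $s\le\theta_j$, and $W_j=W_j^-$ for $s\ge\theta_j$.

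We define step functions $H_j(t)$ of a real variable, whose values are affine functions on $\Omega$. Values at the finitely many break points are immaterial. Let $b_j=(1+z_j)/2$. Let $H_1(t)=0$ for $t<a_1$, and $H_1(t)=1$ for $t>a_1$. Given $H_j$, put
$$H_j^<(t)=\begin{cases}H_j(t),&t<\theta_j,\\ b_j,&t>\theta_j,\end{cases}\qquad H_j^>(t)=\begin{cases}b_j,&t<\theta_j,\\ H_j(t),&t>\theta_j,\end{cases}$$
$$H_{j+1}(a_{j+1}+\varepsilon t)=H_j^>(t)-H_j^<(-t).\tag{3}$$
By induction, $H_j(t)=0$ for all sufficiently negative $t$, and $H_j(t)=1$ for all sufficiently large $t$. Hence, the step function
$$R_j(t)=\begin{cases}(1-b_j)H_j(t),&t<\theta_j,\\ b_j(1-H_j(t)),&t>\theta_j,\end{cases}$$
has bounded support.

**Lemma 5.1.** On $\Omega$,
$$g-\min g=2\sum_{j=1}^d(1-\varepsilon x_{j+1})\int R_j(t)\,dt.$$

**Proof.** Write $\int f\,dH$ for the finite sum $\sum_tf(t)[H(t+)-H(t-)]$. Let $m_j=\int t\,dH_j$, and let
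$$\Psi_j=m_jx_j+g_j-\int W_j\,dH_j.$$
Then $\Psi_1=g-\min g$ and $\Psi_{d+1}=0$.

Fix $j\le d$. We have $dH_j=dH_j^<+dH_j^>$. The first part has total mass $b_j$ and is supported on $t\le\theta_j$. The second has total mass $1-b_j$ and is supported on $t\ge\theta_j$. Summation by parts shows that their first moments are
$$m^<=\theta_jb_j-\int_{-\infty}^{\theta_j}H_j\,dt,\qquad m^>=\theta_j(1-b_j)+\int_{\theta_j}^\infty(1-H_j)\,dt.$$
By (3), for any function $f$,
$$\int f\,dH_{j+1}=\int f(a_{j+1}-\varepsilon t)\,dH_j^<+\int f(a_{j+1}+\varepsilon t)\,dH_j^>.$$
Taking $f(t)=t$ and $f=W_{j+1}$, and using the choice of $\theta_j$, we obtain
$$m_{j+1}=a_{j+1}+\varepsilon(m^>-m^<),\qquad\int W_j\,dH_j=m^<-m^>+c_jz_j+\int W_{j+1}\,dH_{j+1}.$$
Since $m_j=m^<+m^>$, these equations and (1) give
$$\begin{aligned}\Psi_j-\Psi_{j+1}&=(1-\varepsilon x_{j+1})[z_j(m^<+m^>)+m^>-m^<]\\&=2(1-\varepsilon x_{j+1})[b_jm^>-(1-b_j)m^<].\end{aligned}$$
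Because $b_j(1-b_j)=0$, the last bracket equals $\int R_j\,dt$. Summing over $j$ proves the lemma. □

Now fix $L\in\mathcal M$. The form $\langle f,f'\rangle=L(ff')$ is positive semidefinite on $V$. So $\|f\|=L(f^2)^{1/2}$ satisfies the triangle and Cauchy–Schwarz inequalities. Call $e\in U$ an *indicator* if it takes only the values 0 and 1. If $q$ has degree at most two, then $\|q\|^2=\|eq\|^2+\|(1-e)q\|^2$, so $\|eq\|\le\|q\|$.

For affine $h$, let
$$E(h)=h^2-h,\qquad N(h)=(2h-1)E(h),\qquad\nu(h)=\|E(h)\|.$$
We say that $h$ has *defect at most* $D$ if $\nu(h)\le D$ and
$$|L(e(2f-1)N(h))|\le2D[D+8\nu(f)]\tag{4}$$
for every indicator $e$ and every affine $f$. An affine indicator has defect at most 0. Since $E(1-h)=E(h)$ and $N(1-h)=-N(h)$, any bound on the defect of $h$ also holds for $1-h$.

**Lemma 5.2.**

(a) If $h$ has defect at most $D$, then $L(eh)\ge\|eh\|^2-18D^2$ for every indicator $e$.

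(b) Let $b$ be an affine indicator, and let $u$ and $v$ have defects at most $D'$ and $D''$. Then $v-u$ has defect at most
$$D=5(D'+D'')+2\|(1-b)u\|+2\|b(1-v)\|.$$

**Proof.** We have $(2h-1)N(h)=E(h)+4E(h)^2$. So (4), with $f=h$, gives $L(eE(h))\le18D^2$. Since $eh=(eh)^2-eE(h)$, part (a) follows.

For (b), we first note that, for an indicator $e$ and affine $h$ and $f$,
$$\|eh(2f-1)\|^2=\|eh\|^2+4\langle eh+eE(h),E(f)\rangle\le\|eh\|^2+4[\|eh\|+\nu(h)]\nu(f).$$
Therefore,
$$\|eh(2f-1)\|\le\|eh\|+\nu(h)+2\nu(f),\qquad\|ehf\|\le\|eh\|+\tfrac12\nu(h)+\nu(f).\tag{5}$$

Put $p=u$, $q=v-u$, and $r=1-v$, so that $p+q+r=1$. Expansion gives
$$E(q)=E(p)+E(r)+2pr,\qquad pq=-E(p)-pr,\qquad qr=-E(r)-pr,$$
$$N(p)+N(q)+N(r)=6pqr.$$
Let $\rho=\|(1-b)p\|+\|br\|$ and $\eta=D'+D''$, so that $D=5\eta+2\rho$. Since $pr=(1-b)p\cdot r+br\cdot p$, (5) gives $\|pr\|\le\rho+\frac32\eta$. Hence,
$$\nu(q)\le4\eta+2\rho\le D,\qquad\max\{\|pq\|,\|qr\|\}\le\rho+\tfrac52\eta=D/2.$$
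For an indicator $e$ and an affine $f$,
$$L(e(2f-1)pqr)=\langle(1-b)p(2f-1),\,eqr\rangle+\langle br(2f-1),\,epq\rangle,$$
where all four functions on the right lie in $V$. By (5), the absolute value of this quantity is at most $[\rho+\eta+4\nu(f)]D/2$. Using (4) for $p$ and $r$, together with $\eta\le D/5$ and $\rho+\eta\le D/2$, we obtain
$$\begin{aligned}|L(e(2f-1)N(q))|&\le2\eta[\eta+8\nu(f)]+3D[\rho+\eta+4\nu(f)]\\&\le\left(\tfrac25+\tfrac32\right)D[D+8\nu(f)].\end{aligned}$$
This proves (4) for $q$. □

**Proof of Theorem 5.1.** Expectations over $\Omega$ belong to $\mathcal M$, so $P(d,\tau)$ is contained in the set in (a). For the reverse inclusion, let $L\in\mathcal M$ with $L(1)=1$. It suffices to show that $L(g)\ge\min g$ for every $g$ as above.

Define real step functions of bounded support by $D_1=0$ and
$$K_j(t)=5D_j(t)+2\|R_j(t)\|,$$
$$D_{j+1}(a_{j+1}+\varepsilon t)=K_j(t)\,\mathbf 1_{\{t>\theta_j\}}+K_j(-t)\,\mathbf 1_{\{-t<\theta_j\}}.$$
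Then $H_j(t)$ has defect at most $D_j(t)$. This follows by induction from (3) and Lemma 5.2(b), with $b=b_j$, $u=H_j^<(-t)$, and $v=H_j^>(t)$. When $u$ or $v$ equals $b_j$, it contributes nothing to the bound. Moreover,
$$\int D_{j+1}^2\,dt\le2\varepsilon\int K_j^2\,dt\le\varepsilon\int\bigl(100D_j^2+16\|R_j\|^2\bigr)dt.$$
Let
$$\alpha=\sum_{j=1}^d\int\|R_j\|^2dt,\qquad\beta=\sum_{j=1}^d\int D_j^2\,dt.$$
Summing over $j$ gives $\beta\le0.1\beta+0.016\alpha$, so $\beta\le\alpha/50$.

For $j<d$, (1) gives
$$1-\varepsilon x_{j+1}=1+\sum_{l>j}\gamma_l\,z_{j+1}\cdots z_l,\qquad\sum_{l>j}|\gamma_l|\le2\varepsilon/(1-\varepsilon)<0.1.$$
Thus, $1-\varepsilon x_{j+1}$ is a nonnegative combination of 1 and the indicators $(1\pm z_{j+1}\cdots z_l)/2$. The coefficient of 1 is at least 0.9, and the coefficients sum to at most 1.1. The same holds for $j=d$, when the function is the constant $1-\varepsilon\tau$. The product of any of these indicators with $b_j$ or $1-b_j$ lies in $U$, so it is again an indicator. Applying Lemma 5.2(a) to each term, with $h=H_j(t)$ or $h=1-H_j(t)$, we obtain
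$$L\bigl((1-\varepsilon x_{j+1})R_j(t)\bigr)\ge0.9\|R_j(t)\|^2-20D_j(t)^2.$$
By Lemma 5.1,
$$L(g)-\min g\ge2(0.9\alpha-20\beta)\ge\alpha\ge0,$$
which proves (a).

For (b), we use the disjunctive construction of Balas (Ref. 18). By Lemma 2.1, $C$ is the convex hull of $2d+4$ sets. Each is a point or an affine image of some $P(k,\tau)$ with $k\le d$. Let $\xi^i(z)$ be the parametrization of the points of the $i$th set by sign vectors. Introduce a functional $L_i$ in the corresponding cone $\mathcal M$; for a point, $L_i$ is just a nonnegative multiplier. Require
$$\sum_iL_i(1)=1,\qquad\xi=\sum_iL_i(\xi^i).$$
If $L_i(1)=0$, then the matrix of $L_i$ in a basis of monomials is positive semidefinite with zero diagonal, so $L_i=0$. By (a), this system therefore describes exactly $C$. □

Replacing $\sum_iL_i(1)=1$ by $\sum_iL_i(1)=x_0$ describes the cone $K$ of Section 4. Thus, problem (CH$'$) is unbounded if and only if a single semidefinite program of total order $O(n^5)$ is unbounded, although every linear test has exponential size. For the general question of how far the linear and semidefinite sizes of a polytope can differ, see Refs. 19 and 20.

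Two restrictions should be noted. Theorems 3.1 and 4.1 concern exact descriptions that serve for all objective functions, and they give no bound for approximations. Theorem 5.1 uses the steep slopes of problem (CH). We do not know whether every chain of one-variable planners has a semidefinite formulation of polynomial size.
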